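# Quantum Algorithms and Lower Bounds for Spectra and Matrix Frequency Moments in Distributed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study frequency moments and heavy hitters when each of $k$ sites holds a positive semidefinite (PSD) $d\times d$ matrix $A_i$, the Gram matrix of its data. The frequencies are the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A=\sum_iA_i$, and $F_p=\operatorname{tr}A^p$. For diagonal matrices and $p\ge2$, estimating $F_p$ is known to take $\tilde\Theta(k^{p-1}/\varepsilon^2)$ bits, which is polylogarithmic in $d$. We show that with quantum messages the dependence on $d$ stays polylogarithmic for general PSD matrices. We make no assumption on rank, sparsity or condition number.

For every fixed $p>0$, the coordinator can learn the whole spectrum, with $\sum_j|\hat\lambda_j^p-\lambda_j^p|\le\varepsilon F_p$, using $\mathrm{poly}(k,1/\varepsilon,\log d)$ qubits. It can also track the spectrum over a stream of polynomially many bounded rows. For every real $p\ge1/2$, which includes the nuclear norm of the data, we estimate $F_p$ with $\tilde O((k^{(p-1)/2}+k^2)/\varepsilon)$ qubits. For $p\ge5$ this is the square root of the optimal classical cost for vectors.

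For $p\ne1$, small $\varepsilon$ and large enough $d$, we prove that $\Omega(\max\{1,k^{(p-2)/2}\}/\varepsilon)$ qubits are necessary, even for vectors and with arbitrary prior entanglement. So, up to logarithmic factors, our dependence on $\varepsilon$ is optimal, and for $p\ge5$ our cost is within $\sqrt k$ of optimal. For a small constant $\varepsilon$, classical protocols need $\Omega(\sqrt d)$ bits for the spectrum, and also for $F_p$ when $p\notin\{1,2,3\}$.

## 1 Introduction

In the *coordinator model*, $k$ sites hold the parts of an input and exchange messages with a coordinator, who must evaluate a function of the whole. In the *distributed tracking model* [7], the parts grow over time and the answer must be kept up to date. The cost in both models is the total communication.

Frequency moments of non-negative vectors are now well understood in these models. Woodruff and Zhang [20] proved an $\Omega(k^{p-1}/\varepsilon^2)$ lower bound. They also showed that the factor $d^{1-2/p}$, which is necessary for signed vectors, can be avoided. For $p\ge2$, their lower bound was matched up to logarithmic factors by Esfandiari et al. [8] in the coordinator model, and by Huang, Xiong, Zhu and Wei [11] in the tracking model. Woodruff, Xie and Zhou [19] recently covered all $p>1$.

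Huang et al. also give a short explanation of why the dimension disappears. Non-negativity makes the sum of the local moments a lower bound on $F_p$. Each site can then discard its small entries and sample the rest.

This paper asks whether the same phenomenon holds for matrices. Suppose the rows of a data matrix $Y$ are spread over the sites. Then $A=Y^TY$ is a sum of local PSD matrices, and $\operatorname{tr}A^p$ is the $2p$-th power of the Schatten $2p$-norm of $Y$. If all rows are standard basis vectors, this is the usual $F_p$ problem. In general the inputs are still positive, but the sites no longer share an eigenbasis.

The known classical protocols pay polynomially in $d$. For integer $p\ge2$, the multi-pass sketch of Braverman et al. [4] gives $\tilde O(kd^{1-1/(p-1)}/\varepsilon^2)$ bits. Zhang, Wainwright and Jordan [22] approximately count large eigenvalues with about $d$ bits per site.

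Quantum messages can carry a $d$-dimensional vector in $\log d$ qubits. Klauck and Lim [13] used this to estimate normalized traces of products of unitaries, and Arunachalam, Girish and Lifshitz [2] showed that task to be classically hard. Montanaro and Shao [15] brought singular value transformation to the coordinator model and solved regression at a cost that depends on the condition number. Applied directly, these methods estimate $\operatorname{tr}A^p$ with additive error $\varepsilon d\|A\|^p$, which can be $\varepsilon d$ times the answer. We obtain relative error on every input.

### 1.1 Our Results

Throughout, $p$ is a constant, inputs have polynomially bounded integer entries, and only communication is charged. Our protocols are interactive and use no prior entanglement.

**Coordinator model.** For every $p>0$, we compute a spectrum $\hat\lambda$ with $\sum_j|\hat\lambda_j^p-\lambda_j^p|\le\varepsilon F_p$ using $\mathrm{poly}(k,1/\varepsilon,\log d)$ qubits (Theorem 1). For $p\ge1$, after rescaling $\varepsilon$, this gives every eigenvalue to within $\varepsilon F_p^{1/p}$. That is the matrix form of the heavy hitter guarantee. It also gives the von Neumann entropy of $A/\operatorname{tr}A$.

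For $F_p$ itself and every real $p\ge1/2$, we reduce the cost to $\tilde O((k^{(p-1)/2}+k^2)/\varepsilon)$ qubits (Theorem 3). For $p\ge3$ this improves on the optimal classical bound even when the inputs are vectors.

**Distributed tracking model.** For every $p>0$, the same spectrum guarantee can be maintained at all times with $\mathrm{poly}(k,1/\varepsilon,\log d)$ qubits in total (Theorem 2).

**Lower bounds.** For $p\ge2$, small $\varepsilon$ and $d=\Omega(k^p/\varepsilon^2)$, estimating $F_p$ of vectors requires $\Omega(k^{(p-2)/2}/\varepsilon)$ qubits. For the remaining $p\ne1$ it requires $\Omega(1/\varepsilon)$ (Theorem 4). These bounds allow any number of rounds and any prior entanglement. The growth with $k$ is the new part. Earlier quantum work on frequency moments includes Montanaro's algorithms and $\Omega(1/\varepsilon)$-type lower bounds [14], and the multi-pass algorithm of Hamoudi and Magniez [10].

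Classically, two sites need $\Omega(\sqrt d)$ bits at small constant error. This holds for the spectrum, for the entropy, and for $F_p$ with $p\notin\{1,2,3\}$ (Theorem 5). The proof is a short reduction from [2]. So the quantum advantage is exponential.

**Table 1.** Communication for fixed $p$. The lower bounds assume small $\varepsilon$ and large enough $d$.

| Problem | Bits | Qubits (this paper) |
|---|---|---|
| Vector $F_p$, $p\ge2$ | $\tilde\Theta(k^{p-1}/\varepsilon^2)$ [8, 11, 20] | UB: $\tilde O((k^{(p-1)/2}+k^2)/\varepsilon)$; LB: $\Omega(k^{(p-2)/2}/\varepsilon)$ |
| Matrix $F_p$, $p\ge\frac12$, $p\ne1$ | $\Omega(\sqrt d)$ if $p\ne2,3$ | same UB; LB: $\Omega(\max\{1,k^{(p-2)/2}\}/\varepsilon)$ |
| Spectrum, $p>0$, static or tracking | $\Omega(\sqrt d)$ | UB: $\mathrm{poly}(k,1/\varepsilon,\log d)$ |

We do not determine the exact power of $k$ for $F_p$. The gap is $\sqrt k$ for $p\ge5$ and at most $k^2$ for smaller $p$. We have not optimized the polynomials in the last row.

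### 1.2 Technical Overview

**Distributed spectrum estimation.** There are two obstacles. The eigenvalues that matter may be far below $\|A\|$, so that resolving them needs a polynomial of high degree. They may also fill a tiny part of $\mathbb C^d$, so that a random state misses them.

One identity removes both. Let each site clip its eigenvalues at $s$, and let $s$ grow from $0$ to $\infty$. The rate at which $F_p$ grows is a trace over the local eigenvectors that are still being clipped, and the sites can prepare those. The operator in this trace has norm at most $k$, whatever the condition number of $A$. For scalars, this path is the one behind serial cost sharing [16].

**Distributed $F_p$ estimation.** Heavy directions can be rare among the local eigenvectors. Amplitude amplification finds them, but contacting every site in every step is wasteful. As in [11], we threshold and sample to get a *cover* of the heavy directions, and we use all sites only to evaluate what the cover finds. The cover does not commute with $A$, so it distorts those directions. We undo the distortion exactly, by inverting an operator whose eigenvalues are bounded below by a constant.

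**Lower bounds.** In the hard instance a few items are held by all sites. Any split of the sites into two groups lets the larger group recognize these items, so the usual two-party reductions fail.

Following Razborov [17], we study the acceptance probability as a function of the density $\theta$ of common items. The new step is to bound it by $4^c$, for a $c$-qubit protocol, at all *complex* $\theta$ with $|\theta|\le1/(2k)$. We prove an operator inequality for one coordinate and extend it to many coordinates through completely bounded forms. Such forms were used for quantum query complexity in [1].

## 2 Preliminaries

**Notation.** Let $k\ge2$, $0<\varepsilon<1/2$ and $L=\log(dk/\varepsilon)$. Constants may depend on $p$. The notation $\tilde O$ hides powers of $L$, and $C$ denotes a sufficiently large constant.

Site $i$ holds an integer matrix $Y_i$ with $d$ columns. Its number of rows and the size of its entries are at most $\mathrm{poly}(d)$. Put $A_i=Y_i^TY_i$ and $A=\sum_iA_i$, and assume $A\neq0$. Following [11], write
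$$F_p=\operatorname{tr}A^p,\qquad F_p'=\sum_i\operatorname{tr}A_i^p .$$
With $\tilde O(k)$ bits, all parties learn $F_p'$ within a factor of 2. The operator norm is $\|\cdot\|$ and the PSD order is $\preceq$.

**Problem definition.** *$F_p$ estimation* asks for a number within $\varepsilon F_p$ of $F_p$. *Spectrum estimation* asks for $\hat\lambda_1\ge\dots\ge\hat\lambda_d\ge0$ with $\sum_j|\hat\lambda_j^p-\lambda_j^p|\le\varepsilon F_p$. The required success probability is $2/3$.

The parties share random bits. In a static quantum protocol, the order and lengths of the messages may depend on these bits but not on the input. In the tracking model, rows arrive one at a time, and the parties may communicate between arrivals.

**Block encodings.** A contraction $V$ *has cost $T$* if, with $T$ qubits of communication, the coordinator can apply a unitary whose top-left block is $V$. The same must hold for the inverse and controlled versions of this unitary, and no state may remain at the sites. The matrix $V$ may be rectangular, a column vector, or a scalar.

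Let $V=U|V|$ be the polar decomposition. For even $h$ write $h[V]=h(|V|)$, and for odd $h$ write $h[V]=Uh(|V|)$.

**Fact 1** ([9] for (a)–(c), [3] for (d)). *Let $V$ have cost $T$.*

- *(a) $V^*$ has cost $T$, and costs add under products. If $V_j/\sqrt{\nu_j}$ has cost $T_j$, then the vertical stack of the $V_j$, divided by $(\sum_j\nu_j)^{1/2}$, has cost $\sum_jT_j$.*
- *(b) If $q$ is a real even or odd polynomial of degree $D$ with $|q|\le1$ on $[-1,1]$, then $q[V]$ has cost $O(DT)$.*
- *(c) If $V^*V\succeq a^2I$, then $aV^+/2$ has cost $\tilde O(T/a)$, where $V^+$ is the pseudoinverse.*
- *(d) If $V$ is a scalar, it can be estimated within $\delta\le1$ using $\tilde O(T/\delta)$ qubits, with failure probability $2^{-CL}$.*

In (c), and in the filters below, the encoding has error $2^{-CL}$. We ignore these errors. Our protocols make $2^{O(L)}$ calls and nest these constructions to constant depth. An error $\eta$ in $V$ changes $q[V]$ by $O(D\sqrt\eta)$ [9]. So a larger $C$ at the inner levels makes the total error negligible.

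**Filters.** A *filter* is a fixed even or odd function $h:\mathbb R\to[-1,1]$ that equals one constant outside a bounded interval and satisfies $\|h^{(n)}\|_\infty\le C^{n+1}(n!)^2$. If $V$ has cost $T$, then
$$h[V/a]\ \text{ has cost }\ \tilde O((1+1/a)T).\tag{1}$$
To see this, subtract the constant. The Fourier transform of the remainder decays like $e^{-\Omega(\sqrt{|\xi|})}$. Cut it off at $|\xi|=O(L^2)$, replace each $e^{\mathrm i\xi x/a}$ by its Taylor polynomial of degree $O(L^2/a+L)$, and apply Fact 1(b).

An odd filter equal to $x/2$ on $[-1,1]$ gives *amplification*: if $\|V\|\le a\le1$, then $V/(2a)$ has cost $\tilde O(T/a)$.

We fix two functions with the same derivative bounds, built in the usual way from $e^{-1/x}$:

- $\psi$ is non-decreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$;
- $\varphi\ge0$ is supported in $[1/2,2]$, and $\sum_{z\in2^{\mathbb Z}}\varphi(x/z)^2=1$ for all $x>0$.

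**Traces.** A PSD matrix $B$ is *$(w,T)$-preparable* if some bipartite vector $b$ of cost $T$ has reduced matrix $\operatorname{tr}_2(bb^*)=B/w$. By stacking, both $w$ and $T$ add under sums.

Suppose also that $N$ has cost $T'$. Since $\operatorname{tr}(NB)=w\,b^*(N\otimes I)b$, Fact 1 shows that
$$\operatorname{tr}(NB)\text{ can be estimated within }\delta w\text{ using }\tilde O((T+T')/\delta)\text{ qubits.}\tag{2}$$

The next lemma is the usual way to encode distributed data (cf. [15]).

**Lemma 1.** *Let $S$ be a non-empty set of sites, holding matrices of dimension $2^{O(L)}$.*

1. *If site $i$ holds a contraction $V_i$, then $\bigoplus_{i\in S}V_i$ has cost $\tilde O(|S|)$. So does the stack of the $V_i$ divided by $\sqrt{|S|}$.*
2. *If site $i$ holds $B_i\succeq0$ and $w\ge\sum_{i\in S}\operatorname{tr}B_i$ is public, then $\sum_{i\in S}B_i$ is $(2w,\tilde O(|S|))$-preparable.*

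*Proof.* The coordinator passes an index register, a data register and an ancilla to each site in turn. Controlled on the index being $i$, site $i$ applies a unitary dilation of $V_i$. This encodes the direct sum. Starting the index in uniform superposition encodes the stack.

For part 2, site $i$ reports $\operatorname{tr}B_i$ rounded up to a positive multiple $w_i$ of $w/|S|$. Then $\sum_iw_i\le2w$. Use index amplitudes $\sqrt{w_i/(2w)}$ and the vectors $V_i=\operatorname{vec}(B_i^{1/2})/\sqrt{w_i}$. ∎

## 3 Distributed Spectrum Estimation

### 3.1 The Clipping Identity

For $s>0$, site $i$ can compute $X_i(s)=\min(A_i/s,1)$ and the projection $P_i(s)=\mathbf 1[A_i>s]$. Both functions are applied to the eigenvalues. Let $R(s)$ be the vertical stack of the matrices $X_i(s)^{1/2}$, and put
$$X=R^*R=\sum_iX_i,\qquad G=RR^*,\qquad Q=\bigoplus_iP_i,\qquad A(s)=sX(s)=\sum_i\min(A_i,s).$$
We have $0\preceq G\preceq kI$. By Lemma 1, both $R/\sqrt k$ and $Q$ have cost $\tilde O(k)$. Since $X_i$ is the identity on the range of $P_i$,
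$$R^*QR=\sum_iP_i,\qquad\text{and clearly}\qquad\operatorname{tr}Q(s)\le F_p'/s^p.\tag{3}$$

**Lemma 2.** *Let $f$ be continuous and non-decreasing on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and zero at $0$. Put $e(x)=xf'(x)$ for $x>0$ and $e(0)=0$. Then*
$$\operatorname{tr}f(A)=\int_0^\infty\operatorname{tr}\big(Q(s)\,e(sG(s))\big)\,\frac{ds}{s}.\tag{4}$$
*The integral over $(0,s]$ equals $\operatorname{tr}f(A(s))$. Moreover, $F_p/F_p'$ lies between $1$ and $k^{p-1}$.*

*Proof.* For every $s>0$, the matrix $A(s)$ has the same range as $A$. We restrict to this range, where it is positive definite.

The path $A(s)$ is continuous and piecewise affine. It starts at $0$ and equals $A$ for large $s$. By (3), its derivative is $R^*QR$. So, except at finitely many $s$,
$$\frac{d}{ds}\operatorname{tr}f(A(s))=\operatorname{tr}\big(R^*QR\,f'(sR^*R)\big)=\frac1s\operatorname{tr}\big(Q\,e(sRR^*)\big).$$
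The last step uses the singular value decomposition of $R$. Integrating proves (4).

For $f(x)=x^p$, this gives
$$F_p=\int_0^\infty\operatorname{tr}(QG^p)\,ps^{p-1}ds.\tag{5}$$
Directly, $F_p'=\int_0^\infty\operatorname{tr}(Q)\,ps^{p-1}ds$. Also $\operatorname{tr}(QG)=\operatorname{tr}Q$ by (3). Hence $F_p/F_p'=\mathbb EZ^p$ for a random variable $Z\in[0,k]$ with $\mathbb EZ=1$. Jensen's inequality and the comparison of $Z^p$ with $k^{p-1}Z$ give the last claim. ∎

The last claim is the classical inequality of McCarthy and Rotfel'd. In particular, $F_p'\le F_p$ for $p\ge1$, as for vectors.

We evaluate (4) one interval $[\sigma,2\sigma]$ at a time. To do so, we keep $s$ in superposition in a register that travels with every message. An average over $s$ of block-encoded matrices is then itself block-encoded, at the same cost up to $\tilde O(1)$.

A register of $O(L)$ qubits is enough. After normalization, each integrand below is the trace of $\sum_iP_i(s)$ times a $2^{O(L)}$-Lipschitz function of $s/\sigma$ and $X(s)$. The sum $\sum_iP_i(s)$ is monotone in $s$ and has trace at most $kd$. So the integrand has total variation $2^{O(L)}$, and a grid of $2^{O(L)}$ points gives negligible error.

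**Lemma 3.** *Suppose the contractions $N(s)$, for $s\in[\sigma,2\sigma]$, have cost $T$ when $s$ is given in a register. Then any public average of $\operatorname{tr}(Q(s)N(s))$ over $s$ can be estimated within $\delta F_p'/\sigma^p$ using $\tilde O((T+k)/\delta)$ qubits.*

*Proof.* Since $Q(s)Q(\sigma)=Q(s)$, the average equals $\operatorname{tr}\big(\mathbb E_s[N(s)Q(s)]\,Q(\sigma)\big)$. By (3) and Lemma 1, $Q(\sigma)$ is $(O(F_p'/\sigma^p),\tilde O(k))$-preparable. Apply (2). ∎

### 3.2 Spectrum in Coordinator Model

If $f$ is a smoothed step, then (4) counts the eigenvalues above a threshold. We do this for a geometric grid of thresholds. The *counting function* of a sequence $\mu$ is $n_\mu(x)=\#\{l:\mu_l>x\}$.

> **Algorithm 1: Spectrum estimation**
>
> 1. Set $\eta=\varepsilon/C$. Using $F_p'$, choose $x_j=x_0(1+\eta)^j$ for $0\le j\le J=O(L/\eta)$, so that $dx_0^p\le\eta F_p$ and $x_J\ge\|A\|$.
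> 2. For $j<J$, let $f_j(x)=\psi\big(1+\frac{x-x_j}{\eta x_j}\big)$. Use (4) and Lemma 3 to compute $\hat n_j$ within $\eta F_p/(Lx_j^p)$ of $\operatorname{tr}f_j(A)$.
> 3. Let $\hat n$ equal $\hat n_j$ on $[x_j,x_{j+1})$ and $0$ elsewhere.
> 4. Output a sequence $\hat\lambda_1\ge\dots\ge\hat\lambda_d\ge0$ that minimizes $\int_0^\infty|n_{\hat\lambda}-\hat n|\,px^{p-1}dx$.

**Theorem 1.** *For every fixed $p>0$, Algorithm 1 solves spectrum estimation with $\mathrm{poly}(k,1/\varepsilon,\log d)$ qubits and failure probability $2^{-CL}$.*

The proof is in Appendix A.

**Remark.** For $p\ge1$ and $a,b\ge0$ we have $|a-b|^p\le|a^p-b^p|$. So accuracy $\varepsilon^p$ gives $\|\hat\lambda-\lambda\|_p\le\varepsilon\|\lambda\|_p$.

Two distributions on $d$ points at $\ell_1$ distance $\delta\le1/2$ differ in entropy by $O(\delta\log(d/\delta))$. So $p=1$ with accuracy $\varepsilon/(CL)$ gives the von Neumann entropy of $A/\operatorname{tr}A$ within $\varepsilon$.

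### 3.3 Spectrum in Distributed Tracking Model

Positivity lets each site decide on its own when the estimate may be stale. Let $\delta=(\varepsilon/(Ck))^{\max\{p,1\}}$. A site sends a signal when $\operatorname{tr}A_i^p$ exceeds $1+\delta$ times its value at that site's previous signal. After each signal, the parties rerun Algorithm 1 with accuracy $\varepsilon/2$.

**Theorem 2.** *Fix $p>0$ and a stream of $\mathrm{poly}(d)$ rows with integer entries bounded by $\mathrm{poly}(d)$. With probability at least $2/3$, this protocol solves spectrum estimation, and hence $F_p$ estimation, at all times simultaneously. It uses $\mathrm{poly}(k,1/\varepsilon,\log d)$ qubits in total.*

The proof is in Appendix A.

## 4 Distributed Frequency Moments Estimation

### 4.1 Covering the Heavy Directions

Let $p\ge1$, and suppose an upper bound $\hat F\ge F_p$ is public. At most $\hat F/\Lambda^p$ eigenvalues of $A$ exceed $\Lambda$. We build a preparable matrix, with weight close to this number, that dominates the clipped sums on their heavy directions.

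A direction that gets weight $\Lambda$ from local eigenvalues of size $2^{-j}\Lambda$ must be shared by about $2^j$ sites. So roughly a $2^{-j}$ fraction of the sites should be enough to see it.

> **Algorithm 2: Cover at scale $\Lambda$**
>
> 1. Set $J=\lceil\log_2(32k)\rceil$ and $\tau=1/(160(J+1))$.
> 2. For $j=0,\dots,J$, put each site in $S_j$ independently with probability $\beta_j=\min\{1,CL2^{-j}/\tau\}$, using shared randomness.
> 3. Define $\hat H_j=\frac{2^{-j}}{\beta_j}\sum_{i\in S_j}P_i(2^{-j}\Lambda)$ and $B_j=\hat H_j\,\psi(\hat H_j/\tau)^2$.
> 4. The cover is $B=\sum_jB_j$. It is accessed only through block encodings.

**Lemma 4.** *With probability at least $1-L^{-C}$, the following hold.*

1. *$B\succeq\frac{1}{2\Lambda}A(s)-\frac1{32}I$ for every $s\le2\Lambda$.*
2. *$B=K^*K$, where $K/\sqrt\nu$ has cost $\tilde O(k^{3/2})$ for a public $\nu=\tilde O(k)$.*
3. *$B$ is $(w,T)$-preparable with $w=\tilde O(\hat F/\Lambda^p)$ and $T=\tilde O(k^{3/2}+k^{(p-1)/2})$.*

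*Proof.* Put $H_j=\mathbb E\hat H_j=2^{-j}\sum_iP_i(2^{-j}\Lambda)$. By (3) and $F_p'\le\hat F$,
$$H_j\preceq A/\Lambda,\qquad\operatorname{tr}H_j\le2^{j(p-1)}\hat F/\Lambda^p.\tag{6}$$

**Sampling.** We claim that with failure probability $2^{-CL}$,
$$\tfrac12H_j-\tfrac\tau2I\preceq\hat H_j\preceq\tfrac32H_j+\tfrac\tau2I.\tag{7}$$
This is trivial if $\beta_j=1$. Otherwise, multiply $\hat H_j-H_j$ on both sides by $(H_j+\tau I)^{-1/2}$. The result is a sum of independent centered Hermitian matrices, each of norm at most $b=2^{-j}/(\beta_j\tau)=1/(CL)$. Their second moments sum to at most $bI$.

By the matrix Bernstein inequality [18], the sum has norm at least $t$ with probability at most $2d\exp(-t^2/(2b+2bt/3))$. Taking $t=1/2$ gives (7).

By Markov's inequality we may also assume, for all $j$, that $|S_j|=\tilde O(k\beta_j)$ and $\operatorname{tr}\hat H_j=\tilde O(2^{j(p-1)}\hat F/\Lambda^p)$. The protocol aborts if some $S_j$ is larger, and it skips empty sets.

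**Part 1.** For $x\ge0$ and $s\le2\Lambda$, summing a geometric series gives
$$\frac{\min(x,s)}{\Lambda}\le2^{-J}+\sum_{j=0}^J2^{-j}\,\mathbf 1[x>2^{-j}\Lambda].$$
Apply this to each $A_i$ and sum. We get $A(s)/\Lambda\preceq\frac1{32}I+\sum_jH_j$.

On the other hand, $B_j\succeq\hat H_j-2\tau I\succeq\frac12H_j-\frac52\tau I$ by (7). Part 1 follows, because $\frac52\tau(J+1)=\frac1{64}$.

**Part 2.** Let $R_j$ be the stack of the projections $P_i(2^{-j}\Lambda)$ for $i\in S_j$, multiplied by $(2^{-j}/\beta_j)^{1/2}$. Then $R_j^*R_j=\hat H_j$. Put $\nu_j=|S_j|2^{-j}/\beta_j$.

Both $|S_j|$ and $\nu_j$ are $\tilde O(k2^{-j})$, and $k2^{-j}=\Omega(1)$. By Lemma 1, $R_j/\sqrt{\nu_j}$ has cost $\tilde O(k2^{-j})$. Apply (1) with the filter $\psi(x^2)$ and $a=\sqrt{\tau/\nu_j}$. This shows that
$$\psi(\hat H_j/\tau)\ \text{ has cost }\ \tilde O\big((k2^{-j})^{3/2}\big).\tag{8}$$
Let $K$ be the stack of the matrices $R_j\psi(\hat H_j/\tau)$, and let $\nu=\sum_j\nu_j$.

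**Part 3.** Let $\hat\mu_l$ and $\mu_l$ be the sorted eigenvalues of $\hat H_j$ and $H_j$. By (7), $\hat\mu_l\le\frac32\mu_l+\frac\tau2$. So $\hat\mu_l\le3\mu_l$ whenever $\hat\mu_l\ge\tau$. Using (6),
$$\operatorname{tr}B_j\le\sum_{\hat\mu_l\ge\tau}\hat\mu_l\le\tau^{1-p}\sum_l(3\mu_l)^p\le3^p\tau^{1-p}\hat F/\Lambda^p=:w_*.$$

By Lemma 1, $\hat H_j$ is $(w_j,\tilde O(k2^{-j}))$-preparable. Here we may take a public $w_j$ with $w_*\le w_j=\tilde O(2^{j(p-1)}w_*)$.

Apply $\psi(\hat H_j/\tau)$ to the first half of the prepared vector. The new vector has reduced matrix $B_j/w_j$, so its norm is at most $\sqrt{w_*/w_j}$. By amplification and (8), $B_j$ is $(4w_*,T_j)$-preparable with
$$T_j=\tilde O\big(2^{j(p-1)/2}(k2^{-j})^{3/2}\big).$$
This bound is geometric in $j$, so it is largest at $j=0$ or $j=J$. Summing over $j$ proves part 3. ∎

### 4.2 $F_p$ in Coordinator Model

Let $g(x)=x^p\varphi(x)^2$, so that $x^p=\sum_{z\in2^{\mathbb Z}}z^pg(x/z)$. By (5),
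$$F_p=\sum_{\sigma,z\in2^{\mathbb Z}}I_{\sigma,z},\qquad I_{\sigma,z}=(2^p-1)(\sigma z)^p\;\mathbb E_s\operatorname{tr}\big(Q(s)\,g(G(s)/z)\big).\tag{9}$$
Here $s\in[\sigma,2\sigma]$ has density proportional to $s^{p-1}$. Put $\kappa=\max\{1,k^{1-p}\}$. By Lemma 2, $F_p'\le\kappa F_p$.

> **Algorithm 3: Estimating $F_p$ within $\varepsilon\hat F$, given $\hat F\ge F_p$**
>
> 1. Using $F_p'$, choose a range of $O(L)$ dyadic scales $\sigma$. The largest is at least $\max_i\|A_i\|$, and the smallest, $\sigma_0$, satisfies $d(k\sigma_0)^p\le\varepsilon F_p/4$.
> 2. Keep the dyadic $z\le2k$ with $(2z)^p\kappa>\varepsilon/4$.
> 3. Estimate each remaining $I_{\sigma,z}$ within $\varepsilon\hat F/(CL^2)$. If $p<1$ or $z<1$, use Lemma 3. Otherwise, use the cover at scale $\Lambda=\sigma z$ and identity (10) below.
> 4. Output the sum of the estimates.

**Theorem 3.** *For every fixed real $p\ge1/2$, $F_p$ estimation in the coordinator model can be solved with*
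$$\tilde O\!\left(\frac{k^{(p-1)/2}+k^2}{\varepsilon}\right)$$
*qubits of communication.*

*Proof.* We first analyze Algorithm 3 and then remove the need for $\hat F$.

**Discarded terms.** All terms of (9) are non-negative. Those with $z>2k$ or $\sigma\ge\max_i\|A_i\|$ vanish. By Lemma 2, those with $\sigma<\sigma_0$ sum to $\operatorname{tr}A(\sigma_0)^p\le d(k\sigma_0)^p\le\varepsilon F_p/4$.

Let $z_0$ be the largest of the small discarded values of $z$. Then $\sum_{z\le z_0}z^pg(x/z)\le(2z_0)^p$ for all $x$. So these terms sum to at most $(2z_0)^pF_p'\le\varepsilon F_p/4$.

Only $O(L^2)$ terms remain, so the total error is at most $\varepsilon\hat F$.

**Terms with $p<1$ or $z<1$.** Apply (1) to $R^*/\sqrt k$ with $a=\sqrt{z/k}$. This shows that $2^{-p}g(G/z)$ has cost $\tilde O(k^{3/2}z^{-1/2})$.

Lemma 3 then estimates $I_{\sigma,z}$ within $O(\delta z^p\kappa F_p)$. We take $\delta=\Theta(\varepsilon/(L^2\kappa z^p))$, which is at most $1$ for the $z$ that we kept. The communication is
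$$\tilde O\big(k^{3/2}\kappa z^{p-1/2}/\varepsilon\big).$$
For $p\ge1$ and $z<1$, this is $\tilde O(k^{3/2}/\varepsilon)$. For $1/2\le p<1$ and $z\le2k$, it is $\tilde O(k^2/\varepsilon)$.

**Terms with $p\ge1$ and $z\ge1$.** Fix $s\in[\sigma,2\sigma]$. Let $u(x)=x^{(p-1)/2}\varphi(x)$, and define
$$V=z^{-1/2}R\,u(X/z),\qquad M=V^*QV,\qquad\chi=\psi(4X/z).$$
Then $VV^*=g(G/z)$, so the trace in (9) equals $\operatorname{tr}M$. Also $M\chi=M$, because $\psi(4x)=1$ on the support of $u$.

The matrices $2^{-p/2}V$, $\chi$ and $I-\chi$ are filters applied to $R/\sqrt z$. By (1), they and $2^{-p}M$ have cost $\tilde O(k^{3/2})$.

Let $B=K^*K$ be the cover at scale $\Lambda=\sigma z$. Since $\sigma\le s\le2\Lambda$, Lemma 4 gives $B\succeq X/(2z)-I/32$. On the range of $\chi$, all eigenvalues of $X/z$ are at least $1/4$. Therefore
$$W:=\chi B\chi+(I-\chi)^2\succeq\tfrac1{16}\chi^2+(I-\chi)^2\succeq\tfrac1{17}I.$$
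From $M\chi=M$ we get $MW=MB\chi$, and so $M=MB\chi W^{-1}$. Taking traces,
$$\operatorname{tr}M=\operatorname{tr}\big((\chi W^{-1}M)\,B\big).\tag{10}$$

To encode $W^{-1}$, write $W=Z^*Z$, where $Z$ is the stack of $K\chi$ and $I-\chi$. The matrix $Z/\sqrt{\nu+1}$ has cost $\tilde O(k^{3/2})$, and its singular values are at least $(17(\nu+1))^{-1/2}$. By Fact 1(c), $Z^+/(2\sqrt{17})$ has cost $\tilde O(k^2)$. So does $W^{-1}/68=Z^+(Z^+)^*/68$.

The cover does not depend on $s$. So we can apply (2) with
$$N=\mathbb E_s\big[\chi W^{-1}M\big]/(68\cdot2^p).$$
By (9), (10) and part 3 of Lemma 4, this estimates $I_{\sigma,z}$ within $O(\Lambda^p\delta w)=\tilde O(\delta\hat F)$. We take $\delta=\varepsilon/\mathrm{poly}(L)$. The communication is $\tilde O((k^{(p-1)/2}+k^2)/\varepsilon)$.

**Finding $\hat F$.** By Lemma 2, the value of $F_p'$ gives an initial bound with $F_p\le\hat F\le O(k^{|p-1|})F_p$. Run Algorithm 3 with accuracy $1/10$.

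If the output is at most $\hat F/4$, then $F_p\le0.35\hat F$, and we halve $\hat F$. Otherwise $F_p\ge0.15\hat F$, and we leave $\hat F$ unchanged. After a fixed number $O(\log k)$ of repetitions, $F_p\le\hat F\le7F_p$. A last run with accuracy $\varepsilon/7$ gives the answer.

A union bound over the $O(L^3)$ estimates and covers completes the proof. ∎

## 5 Lower Bounds

### 5.1 Quantum Communication

The hard input consists of $n$ independent *slots*. In each slot, every site holds one symbol from $[k]$. Let $\mathcal U$ be the distribution in which the $k$ symbols are independent and uniform. Let $\mathcal D$ be the one in which they all equal a single uniform symbol. Each slot is drawn from
$$\mu_\theta=\mathcal U+\theta(\mathcal D-\mathcal U).$$
This is a probability distribution for $\theta\in[0,1]$. We also use it as a complex measure for $\theta\in\mathbb C$.

**Lemma 5.** *Let $\theta\in\mathbb C$ with $|\theta|\le1/(2k)$. Let $a_1,\dots,a_k$ map $[k]^n$ to contractions on a Hilbert space. Then*
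$$\Big\|\sum_{x_1,\dots,x_k}\mu_\theta^{\otimes n}(x_1,\dots,x_k)\,a_1(x_1)\cdots a_k(x_k)\Big\|\le1.$$

*Proof.* **One slot.** Let $y\in[k]$ be uniform. Put $\bar a_i=\mathbb Ea_i(y)$ and $\Delta_i=a_i(y)-\bar a_i$. The sum equals $U+\theta(D-U)$, where
$$U=\bar a_1\cdots\bar a_k,\qquad D=\mathbb E\,[a_1(y)\cdots a_k(y)].$$
Expand $\prod_i(\bar a_i+\Delta_i)$, and group the terms by the first and last position of a $\Delta$. Terms with exactly one $\Delta$ have mean zero. So
$$D-U=\sum_{i<l}\mathbb E\big[\bar a_1\cdots\bar a_{i-1}\,\Delta_i\,a_{i+1}(y)\cdots a_{l-1}(y)\,\Delta_l\,\bar a_{l+1}\cdots\bar a_k\big].\tag{11}$$

Fix unit vectors $\xi$ and $\zeta$, and let $t=|\langle\xi,U\zeta\rangle|\le1$. Put $v_l=\bar a_{l+1}\cdots\bar a_k\zeta$. Then
$$\rho_l^2:=\mathbb E\|\Delta_lv_l\|^2=\mathbb E\|a_l(y)v_l\|^2-\|v_{l-1}\|^2\le\|v_l\|^2-\|v_{l-1}\|^2.$$
Summing over $l$ gives $\sum_l\rho_l^2\le1-\|U\zeta\|^2\le1-t^2$. In the same way, the numbers $\alpha_i^2=\mathbb E\|\Delta_i^*\bar a_{i-1}^*\cdots\bar a_1^*\xi\|^2$ sum to at most $1-t^2$.

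The middle product in (11) is a contraction. By Cauchy–Schwarz,
$$|\langle\xi,(D-U)\zeta\rangle|\le\sum_{i<l}\alpha_i\rho_l\le k(1-t^2)\le2k(1-t).$$
Hence $|\langle\xi,(U+\theta(D-U))\zeta\rangle|\le t+2k|\theta|(1-t)\le1$.

**Many slots.** We use the Christensen–Sinclair theorem [6], which for a finite alphabet says the following. Suppose $\|\sum_x\mu(x)a_1(x_1)\cdots a_k(x_k)\|\le1$ for all contraction-valued functions $a_i$. Then
$$\mu(x)=V_0E_1(x_1)V_1\cdots E_k(x_k)V_k.$$
Here the $V_i$ are contractions between Hilbert spaces, with $V_k$ defined on $\mathbb C$ and $V_0$ mapping into $\mathbb C$. For each $i$, the $E_i(\cdot)$ are mutually orthogonal projections.

By the first part, $\mu_\theta$ has such a factorization. Taking tensor powers of all the factors gives one for $\mu_\theta^{\otimes n}$. In terms of that factorization, the sum in the lemma is a product of the operators $V_i\otimes I$ and $\sum_xE_i(x)\otimes a_i(x)$. Each of these is a contraction. ∎

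**Lemma 6.** *Let $\pi(\theta)$ be the acceptance probability under $\mu_\theta^{\otimes n}$ of a $c$-qubit protocol with arbitrary prior entanglement. Put $h(u)=\pi\big(\frac{\sin^2u}{4k}\big)$. Then $|h'(u)|=O(c+1)$ for all real $u$.*

*Proof.* We use the standard decomposition of a quantum protocol [12, 21]. Fix the shared randomness, and defer all measurements to the end. Sending a qubit applies $\sum_{b\in\{0,1\}}\langle b|_{\rm sender}\otimes|b\rangle_{\rm receiver}$. So the whole protocol is a sum of $2^c$ tensor products of local contractions.

The acceptance probability on input $(x_1,\dots,x_k)$ is therefore a sum of $4^c$ terms
$$\langle\Psi|\,O_0\otimes O_1(x_1)\otimes\dots\otimes O_k(x_k)\,|\Psi\rangle.$$
Here $\Psi$ is the initial state and each $O_i$ is a contraction. A tensor product of contractions is a product of contractions on the joint space. By Lemma 5, the polynomial $\pi$ satisfies $|\pi(\theta)|\le4^c$ for $|\theta|\le1/(2k)$. Averaging over the shared randomness preserves this bound.

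On the strip $|\operatorname{Im}u|\le1/2$ we have $|\sin u|^2\le2$, and so $|h|\le4^c$. On the real line, $|h|\le1$. The three-lines theorem gives $|h(u)|\le16^{c|\operatorname{Im}u|}$ on the strip. Cauchy's estimate on a circle of radius $1/(2c+2)$ finishes the proof. ∎

**Theorem 4.** *Fix $p>0$ with $p\ne1$, and let $\varepsilon$ be below a constant depending on $p$. Even for diagonal inputs and with arbitrary prior entanglement, $F_p$ estimation requires*

1. *$\Omega(k^{(p-2)/2}/\varepsilon)$ qubits, if $p\ge2$ and $d\ge Ck^p/\varepsilon^2$;*
2. *$\Omega(1/\varepsilon)$ qubits, if $p<2$ and $d\ge C/\varepsilon^2$.*

*Proof.* Use the universe $[n]\times[k]$. A site that holds symbol $y$ in slot $j$ gets one copy of item $(j,y)$. Then $F_p$ is a sum of $n$ independent contributions, one per slot.

Let $p\ge2$. Under $\mathcal D$, a slot contributes $k^p$. Under $\mathcal U$, it contributes $\sum_y\ell_y^p$, where each $\ell_y$ is $\mathrm{Bin}(k,1/k)$. This has mean $m_0=O(k)$ and second moment $O(k^2)$. Moreover,
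$$\frac{m_0}{k^p}\le\mathbb E\sum_y\Big(\frac{\ell_y}{k}\Big)^2=\frac{2k-1}{k^2}\le\frac34.$$

Take $\theta_0=k^{1-p}/16$ and $\theta_1=(1+\gamma)\theta_0$, where $\gamma=C'\varepsilon\le1$. Under either parameter, $F_p$ has mean $O(nk)$ and variance $O(nk^{p+1})$, with constants independent of $C'$. The two means differ by at least $\gamma nk/64$.

Let $n$ be a large multiple of $k^{p-1}/\varepsilon^2$. By Chebyshev's inequality, $F_p$ is within $\varepsilon nk$ of its mean with probability $0.99$. Choose $C'$ large, and accept when the estimate exceeds the midpoint of the two means. Then $\pi(\theta_1)-\pi(\theta_0)\ge0.3$.

Put $u_b=\arcsin\sqrt{4k\theta_b}$ for $b=0,1$. Since $4k\theta_1\le1/2$,
$$u_1-u_0=O\big(\gamma\sqrt{k\theta_0}\big)=O\big(\varepsilon k^{1-p/2}\big).$$
Lemma 6 now gives $c+1=\Omega(k^{p/2-1}/\varepsilon)$.

For $p<2$, use only two sites and take $\theta_0=1/32$. The contribution of a slot is bounded. Its mean is affine in $\theta$, with slope $2^{p-1}-1\ne0$. The same argument applies. ∎

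### 5.2 Classical Communication

We use the following result.

**Fact 2** ([2, Lemma 1.3]). *There is a constant $c_0>0$ such that the following holds for large $m$. Let $\mathcal S,\mathcal T\subseteq SU(m)^2$ have Haar measures $\alpha,\beta\ge e^{-c_0\sqrt m}$. Let $U_1,U_2,U_3$ be independent and Haar distributed, and let $U_4=(U_1U_2U_3)^{-1}$. Then*
$$\Pr[(U_1,U_3)\in\mathcal S,\ (U_2,U_4)\in\mathcal T]=(1\pm0.1)\alpha\beta.$$

**Theorem 5.** *Fix $p>0$ and a sufficiently small constant $\varepsilon>0$. With two sites, classical protocols need $\Omega(\sqrt d)$ bits for each of the following: spectrum estimation, $F_p$ estimation when $p\notin\{1,2,3\}$, and estimating the von Neumann entropy within $\varepsilon$.*

*Proof.* Let $m$ be even, and let $\theta$ be a multiple of $2\pi/m$. Draw the matrices as in Fact 2 and multiply $U_1$ by $e^{\mathrm i\theta}$. Then $U_1U_2U_3U_4=e^{\mathrm i\theta}I$. This multiplication preserves Haar measure on $SU(m)$, so Fact 2 still applies.

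Give $U_1,U_3$ to the first site and $U_2,U_4$ to the second. A deterministic $c$-bit protocol splits the inputs into at most $2^c$ rectangles. Those not covered by Fact 2 have total Haar measure at most $2^ce^{-c_0\sqrt m}$.

Suppose $c\le c_0\sqrt m$. Then, for each $\theta$, the transcript is within total variation distance $0.1+o(1)$ of the transcript on independent Haar inputs. So two values of $\theta$ cannot be distinguished with success probability $2/3$. By averaging, the same holds for randomized protocols.

Let $Y^{(t)}$ be the $m\times4m$ matrix with $I$ in block $t$, $U_t$ in block $t+1$ (cyclically), and zeros elsewhere. Each site stacks its two matrices $Y^{(t)}$. A block-diagonal change of basis turns $A-2I$ into $m$ copies of a 4-cycle, with one edge weighted by $e^{\mathrm i\theta}$. So the eigenvalues of $A$ are
$$2+2\cos\frac{\theta+2\pi j}{4},\qquad j=0,1,2,3,$$
each with multiplicity $m$. Comparing $\theta=0$ with $\theta=\pi$ proves the claim for spectrum estimation.

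Next, $F_p/m$ is a continuous function of $\theta$ that does not depend on $m$. Its first Fourier coefficient is
$$\frac{4}{2\pi}\int_0^{2\pi}(2+2\cos t)^pe^{-4\mathrm it}\,dt=\frac{4\,\Gamma(2p+1)}{\Gamma(p+5)\,\Gamma(p-3)}.$$
For $p>0$, this vanishes only at $p=1,2,3$. For every other $p$, two admissible values of $\theta$ give moments that differ by a constant factor.

The zero at $p=1$ is simple. Differentiating in $p$ shows that $\operatorname{tr}(A\ln A)/m$ also depends on $\theta$. Since $\operatorname{tr}A=8m$, this proves the claim for the entropy.

Finally, replace each complex entry by a real $2\times2$ block, which doubles all multiplicities. Multiply the entries by $m^2$ and round them to integers. After rescaling, every eigenvalue moves by $O(1/m)$, so the constant gaps remain. Pad with zeros to dimension $d$, where $m=\Theta(d)$. ∎

## A Appendix for Section 3

*Proof of Theorem 1.* **Communication cost.** Fix $j$ and let $e_j(x)=xf_j'(x)$. This function is supported in $[x_j,x_{j+1}]$, is bounded by $O(1/\eta)$, and is $O(1/(\eta^2x_j))$-Lipschitz.

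Since $G\preceq kI$, the integrand of (4) vanishes for $s<x_j/k$. By (3), the range $s>\Theta x_j$ contributes at most
$$\int_{\Theta x_j}^\infty O(1/\eta)\,\frac{F_p'}{s^p}\,\frac{ds}{s}=O\!\left(\frac{F_p'}{\eta\,\Theta^px_j^p}\right).$$
We have $F_p'\le kF_p$. So for $\Theta=(CkL/\eta^2)^{1/p}$, this is at most half of the error allowed in step 2.

Cover the remaining range by $O(L)$ intervals $[\sigma,2\sigma]$ with $\sigma\ge x_j/k$. On each of them,
$$\operatorname{tr}Q(s)\le F_p'/\sigma^p\le k^{p+1}F_p/x_j^p.$$
The even function $y\mapsto e_j(sky^2)$ is $\mathrm{poly}(kL/\eta)$-Lipschitz on $[-1,1]$. By Jackson's theorem, an even polynomial of degree $\mathrm{poly}(kL/\eta)/\delta$ approximates it within $\delta$.

Scale this polynomial by a factor of order $\eta$, and apply it to $R^*/\sqrt k$ using Fact 1(b). The coordinator controls the choice of polynomial on the register holding $s$. Lemma 3 then estimates the integral over the interval within $O(\delta k^{p+1}F_p/(\eta x_j^p))$.

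So $\delta=1/\mathrm{poly}(kL/\eta)$ is enough for step 2. There are $O(L^2/\eta)$ estimates in total. This gives the claimed cost and failure probability.

**Error analysis.** Write $\|n\|_*=\int_0^\infty|n(x)|\,px^{p-1}dx$. For $x\in[x_j,x_{j+1})$, both $n_\lambda(x)$ and $\operatorname{tr}f_j(A)$ lie between $n_\lambda(x_{j+1})$ and $n_\lambda(x_j)$. Since $x_{j+1}^p-x_j^p=O(\eta x_j^p)$,
$$\|n_\lambda-\hat n\|_*\le dx_0^p+\sum_{j<J}O(\eta x_j^p)\Big(n_\lambda(x_j)-n_\lambda(x_{j+1})+\frac{\eta F_p}{Lx_j^p}\Big)=O(\eta F_p).$$
The true spectrum is a candidate in step 4. By the triangle inequality, $\|n_{\hat\lambda}-n_\lambda\|_*=O(\eta F_p)$.

Both sequences are sorted. So for each $x$, the non-zero differences $\mathbf 1[\hat\lambda_l>x]-\mathbf 1[\lambda_l>x]$ all have the same sign. Hence
$$\sum_l|\hat\lambda_l^p-\lambda_l^p|=\|n_{\hat\lambda}-n_\lambda\|_*\le\varepsilon F_p.\qquad∎$$

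*Proof of Theorem 2.* **Communication cost.** A non-zero local moment lies between $1$ and $\mathrm{poly}(d)$. So there are $O(kL/\delta)$ signals. Theorem 1 bounds the cost of each run. By a union bound, all runs succeed with probability at least $2/3$.

**Error analysis.** Let $A_i$ and $F_p$ denote the values at the latest run. Let $E_i\succeq0$ be the increment at site $i$ since then. No site has signaled again, so
$$\operatorname{tr}(A_i+E_i)^p-\operatorname{tr}A_i^p\le\delta\operatorname{tr}A_i^p\le\delta F_p.\tag{12}$$

Suppose $p\ge1$. Lemma 2, applied to $A_i$ and $E_i$, turns (12) into $\operatorname{tr}E_i^p\le\delta F_p$. By the triangle inequality for the Schatten $p$-norm, the current moment is at most $(1+k\delta^{1/p})^pF_p$.

Suppose $p<1$. For $H\succ0$ and $E\succeq0$,
$$\operatorname{tr}(H+E)^p-\operatorname{tr}H^p=p\int_0^1\operatorname{tr}\big(E(H+tE)^{p-1}\big)\,dt.$$
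The function $x^{p-1}$ is operator decreasing [5, Chapter V]. So this difference is non-increasing in $H$, and by continuity the same holds for $H\succeq0$. Add $E_1,\dots,E_k$ to $A$ one at a time. By (12), each step raises the moment by at most $\delta F_p$.

In both cases, the moment has grown by at most $\varepsilon F_p/2$. No sorted eigenvalue decreases when a PSD matrix is added. So this growth equals $\sum_l|\lambda_l^p(\text{now})-\lambda_l^p(\text{latest run})|$. Adding the error $\varepsilon F_p/2$ of the latest run proves the theorem. ∎
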